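# Estimating the Fourier Smoothness of a Density: Minimax Rates on the Line and Exact Constants on the Circle

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how accurately the smoothness of a density, measured through its characteristic function $\phi$, can be estimated from $n$ i.i.d. observations. Two targets are considered. The first is $\Phi_\alpha=\int|s|^\alpha|\phi(s)|ds$. Over the ball $\Phi_r\le L$, where $0\le\alpha<r$, its minimax root mean square error is of order $(n\ln n)^{-(r-\alpha)/(2r+2)}$. This order is also attained in probability by one lower confidence bound that uses neither $r$ nor $L$. The second target is the degree of smoothness $r$ itself. Here the tail integral of $|\phi|$ is assumed to follow a power law above frequency $\ln n$, with a remainder of known size and known order $\rho\in(0,1)$. The locally minimax accuracy in probability is then of order $(n\ln n)^{-\rho/(2r+2\rho+2)}$. For densities on the circle, the exact asymptotic constants are found in both problems. On the line, the upper and lower bounds differ by a factor smaller than two. As a by-product, the minimax mean square error for the average absolute value of $n$ unrestricted means in standard Gaussian noise is shown to be asymptotic to $\beta^2/\ln n$, where $\beta$ is Bernstein's constant.

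**Keywords:** smoothness estimation; characteristic function; non-smooth functional; exact minimax constant; Bernstein's constant; band-limited approximation

## 1. Introduction

Consider an i.i.d. sample $X_1,\dots,X_n$ from a density $f$ with characteristic function $\phi$. A classical way to describe the smoothness of $f$ in kernel estimation [1,2] is through

$$\Phi_\alpha=\int|s|^\alpha|\phi(s)|\,ds,\qquad r(f)=\sup\{\alpha:\Phi_\alpha<\infty\}.\tag{1}$$

For example, a flat-top kernel estimator with bandwidth $h$ has bias at most a constant times $\Phi_\alpha h^\alpha$, for every $\alpha$ [3].

Politis, Tarassenko and Vasiliev [4] proposed to learn $r(f)$ from the data. They insert the sample characteristic function $\phi_n$ into (1), restrict the range of frequencies, and look for the exponent at which the integral becomes large. They obtain strong consistency when that range is suitably matched to $\phi$. In their examples, which involve only first-order tail conditions, the rates are logarithmic. Their work leaves open how well either quantity in (1) can be estimated.

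The difficulty is the kink of the modulus at zero. Where $\phi$ vanishes, $|\phi_n|$ is of order $n^{-1/2}$, and these errors add up over frequencies. We show that the true resolution is of order $(n\ln n)^{-1/2}$, and we obtain the following results.

* Theorems 1 and 2 give the minimax rate for $\Phi_\alpha$ over the ball $\Phi_r\le L$, $r>\alpha$. They also give a lower confidence bound that adapts to $(r,L)$. No moment or support condition is imposed on $f$.
* Theorem 3 gives the locally minimax rate for $r(f)$ under a known second-order condition, of order $\rho<1$, on the tail integral of $|\phi|$. Some condition is necessary, because arbitrarily small perturbations of $f$ can change $r(f)$.
* For densities on the circle, the bounds in these theorems match including the constant. On the line they match within a factor smaller than two.

Earlier work on smoothness includes a test for the Besov index of a piecewise smooth density [5] and estimators of Sobolev norms [6]. Both rest on quadratic functionals. Our second-order condition is modelled on the one used for tail indices in [7]. The one-sided nature of inference about roughness was emphasized in [8].

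The closest methods come from the estimation of non-smooth functionals. Lepski, Nemirovski and Spokoiny [9] approximated $|x|$ by a trigonometric sum and removed the Gaussian noise term by term; our estimator builds on that idea. Their lower bounds use priors with matching moments. Polynomial approximation and moment matching later gave optimal rates for Gaussian means [10,11], for $L_p$ norms in white noise [12], and for entropy, where $n$ is also replaced by $n\ln n$ [13,14]. For $L_p$ norms of densities see [15], and for the underlying duality see [16].

These results determine risks up to constant factors, with one exception. Cai and Low [10] found an exact constant for means in a fixed bounded interval, where the rate is different. For unrestricted means they obtained the order $1/\ln n$, and Theorem 4 supplies the constant. We know of no earlier exact constant for an $L_1$-type functional over a smoothness ball.

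To obtain constants, we use optimal band-limited minorants of the modulus. The dual objects are priors whose characteristic functions agree on a ball. At noise variance $v$, the estimator has variance roughly $e^v$ per frequency, and the two mixtures have squared Hellinger distance roughly $e^{-v}$. The two bounds therefore meet at the same $v$. A related mechanism gives sharp results in deconvolution with dominating bias [17].

Section 2 introduces the classes and the extremal problem. Sections 3 and 4 treat $\Phi_\alpha$ and $r(f)$, and Section 5 treats Gaussian means. The proofs are collected in Section 6, and Section 7 concludes.

## 2. Problem Set-Up and Basic Assumptions

Two models are treated together. *On the line*, $X_j\in\mathbb R$, $s\in\mathbb R$, and $ds$ is Lebesgue measure. *On the circle*, $X_j\in\mathbb R/2\pi\mathbb Z$, $s\in\mathbb Z$, and $ds$ is counting measure. In both,

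$$\phi(s)=Ee^{isX_1},\qquad \phi_n(s)=\frac1n\sum_{j=1}^ne^{isX_j},\qquad F(S)=\int_{|s|\ge S}|\phi(s)|\,ds.$$

We identify $\mathbb C$ with $\mathbb R^2$ and write $\lambda=\ln n$. Throughout, $n$ is large and $C$ denotes constants that do not depend on $n$. The centred normal law with variance $v$ in each independent coordinate is $N_v$, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

For $r,L>0$, let $\mathcal F(r,L)$ be the set of densities with $\Phi_r\le L$. For fixed $M,\rho>0$, let $\mathcal S_n(c,r)$ be the set of densities with

$$|F(S)-cS^{-r}|\le MS^{-r-\rho}\quad\text{for all integers }S\ge\ln n.\tag{2}$$

Here $c,r>0$, and (2) implies $r(f)=r$.

Let $\mathcal E_d$ consist of the real continuous functions on $\mathbb R^d$ of polynomial growth whose Fourier transforms are supported in the closed unit ball. Bernstein's constant is

$$\beta=\inf_{G\in\mathcal E_1}\sup_x\big||x|-G(x)\big|=0.28016\ldots;$$

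see [18,19]. We need the following extension. For $0\le t\le1$, put

$$a(t)=\inf\{a:\ t|x|-a\le G(x)\le|x|\text{ on }\mathbb R\text{ for some }G\in\mathcal E_1\}.\tag{3}$$

Finally, let $\mathcal G_n$ be the set of functions on $\mathbb R^2$ that satisfy $G(z)\le|z|$ and have the form

$$G(z)=G(0)+\int_{|\omega|\le1}(1-\cos\langle\omega,z\rangle)\,w(\omega)\,d\omega,\qquad|w(\omega)|\le\lambda|\omega|^{-3}.\tag{4}$$

**Lemma 1.**

1°. *The function $a$ is continuous, convex and non-decreasing. Moreover $a(0)=0$, $a(t)>0$ for $t>0$, and $a(1)=2\beta$.*

2°. *There is a sequence $\varepsilon_n\to0$ such that, for each $t\in[0,1]$, some $G\in\mathcal G_n$ satisfies $G(z)\ge t|z|-a(t)-\varepsilon_n$ for all $z$.*

3°. *Let $d\in\{1,2\}$, $t\in(0,1]$ and $\eta>0$. There are symmetric probability measures $\pi_0,\pi_1$ on $\mathbb R^d$, with finite second moments, such that $m_i=\int|z|d\pi_i$ satisfy*

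$$tm_1-m_0\ge a(t)-\eta,\qquad t'm_1-m_0\le a(t')\quad(0\le t'\le1),\tag{5}$$

*and, with $C$ independent of $v$,*

$$H^2(\pi_0*N_v,\pi_1*N_v)\le Cv^9e^{-v}\quad(v\ge1).\tag{6}$$

## 3. Estimation of the Functional $\Phi_\alpha$

### 3.1. An Adaptive Lower Confidence Bound

Fix $\alpha\ge0$. Put $\ell=\sqrt\lambda$, $T_0=\lceil e^{2\ell}\rceil$ and $T_{j+1}=\lceil(1+1/\lambda)T_j\rceil$. Let $J=O(\lambda^2)$ be the first index with $T_J\ge\sqrt n$. For $0\le j<J$ define

$$B_j=[T_j,T_{j+1}),\qquad v_j=\ln T_j-\ell,\qquad\tau_j=\sqrt{2nv_j},\qquad p_j=e^{-\ell/4}T_j^{\alpha+1}/\tau_j.$$

Let $G^v$ be obtained from (4) by multiplying the cosine by $e^{v|\omega|^2/2}$, so that $G^v*N_v=G$. We estimate $\Phi_{\alpha,j}=\int_{B_j}s^\alpha|\phi(s)|ds$ by

$$Q_{\alpha,j}=\frac1{\tau_j}\sup_{G\in\mathcal G_n}\int_{B_j}s^\alpha G^{v_j}(\tau_j\phi_n(s))\,ds.\tag{7}$$

**Lemma 2.** *The following holds uniformly over densities with $\Phi_0\le3\lambda$. There are random variables $R_j\ge0$ with $(ER_j^2)^{1/2}\le C\lambda^5e^{-\ell/4}p_j$ such that, for all $t\in[0,1]$,*

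$$t\Phi_{\alpha,j}-\frac{a(t)+\varepsilon_n}{\tau_j}\int_{B_j}s^\alpha ds-R_j\le Q_{\alpha,j}\le\Phi_{\alpha,j}+R_j.\tag{8}$$

*In particular, $P_f(R_j\le p_j\text{ for all }j<J)\to1$.*

With $p_*=T_0^{\alpha+2}/\sqrt n$, our statistic is

$$\hat\Phi_\alpha=\int_{|s|<T_0}|s|^\alpha|\phi_n(s)|\,ds-p_*+2\sum_{j<J}(Q_{\alpha,j}-p_j)_+.\tag{9}$$

It involves no smoothness parameters. To describe its accuracy on $\mathcal F(r,L)$, where $r>\alpha$, put

$$\gamma=r-\alpha,\qquad I=2\int_0^1u^\alpha a(1-u^\gamma)\,du,$$

$$\Delta_n=(r+1)\Big(\frac L{\alpha+1}\Big)^{\frac{\alpha+1}{r+1}}\Big(\frac I\gamma\sqrt{\frac{r+1}{n\ln n}}\Big)^{\frac{\gamma}{r+1}}.\tag{10}$$

**Theorem 1.** *On the line and on the circle, the statistic (9) has the following properties.*

1°. *$P_f(\hat\Phi_\alpha\le\Phi_\alpha)\to1$ for every density, uniformly over those with $\Phi_0\le3\ln n$.*

2°. *For all $r>\alpha$, $L>0$ and $\eta>0$,*

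$$\inf_{f\in\mathcal F(r,L)}P_f\big(\hat\Phi_\alpha\le\Phi_\alpha\le\hat\Phi_\alpha+(1+\eta)\Delta_n\big)\to1.$$

### 3.2. The Minimax Risk

Let $\mathcal R_n$ be the minimax root mean square error for $\Phi_\alpha$ over $\mathcal F(r,L)$.

**Theorem 2.** *Let $0\le\alpha<r$ and $L>0$. Put $\kappa=1$ on the circle and $\kappa=2^{-\gamma/(r+1)}$ on the line.*

1°. *If $\eta>0$ and $\mathcal I_n$ are random intervals of length at most $(\kappa-\eta)\Delta_n$, then*

$$\limsup_n\inf_{f\in\mathcal F(r,L)}P_f(\Phi_\alpha\in\mathcal I_n)\le1/2.$$

2°. *We have $(\kappa+o(1))\Delta_n/2\le\mathcal R_n\le(1+o(1))\Delta_n/2$. In particular, $\mathcal R_n\sim\Delta_n/2$ on the circle.*

**Remark 1.** On the circle, no statistic satisfies Theorem 1, 2° with a smaller constant, even if it uses $r$ and $L$. Adaptation of the lower confidence bound therefore costs nothing.

**Remark 2.** The plug-in statistic of [4], taken over $|s|\le W$, has the error bound $LW^{-\gamma}+CW^{\alpha+1}/\sqrt n$. The best $W$ gives the order of (10) with $n$ in place of $n\ln n$. The profile $1-u^\gamma$ in $I$ plays the role of Pinsker's filter [20].

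## 4. Estimation of the Degree of Smoothness

Suppose that $M$, $\rho$ and a compact rectangle $\Theta\subset(0,\infty)^2$ of values of $(c,r)$ are given. Take $\alpha=0$ in Section 3.1 and form the intervals

$$C_j=\big[Q_{0,j}-p_j,\ Q_{0,j}+p_j+(2\beta+\varepsilon_n)(T_{j+1}-T_j)/\tau_j\big].$$

Call $(c',r')\in\Theta$ *compatible* if there are numbers $y_0,\dots,y_J$ with

$$(y_j-y_{j+1})/2\in C_j\quad(j<J),\qquad|y_j-c'T_j^{-r'}|\le MT_j^{-r'-\rho}\quad(j\le J).$$

Let $\hat r_n$ be the midpoint of the smallest and largest compatible values of $r'$. Put $\hat r_n=1$ if there are none.

Let $K=K(r,\rho)$ be the largest $y$ such that, for some real $x$, the function $h(u)=u^{-r}(x-y\ln u)$ satisfies

$$|h(u)-h(u')|\le u^{-r-\rho}+u'^{-r-\rho}+|u-u'|\qquad(u,u'>0).\tag{11}$$

The pairs $(u,u')=(1,2)$ and $(2,4)$ bound two independent linear forms in $(x,y)$, so the maximum exists. Also $K>0$. Indeed, for $x=0$ and small $y$, the function $h(u)\mathbf 1\{u\ge1\}$ is 1-Lipschitz and lies within $u^{-r-\rho}$ of $h$. Define

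$$\delta_n=K\,\frac Mc\Big(\frac{2\beta}M\sqrt{\frac{r+\rho+1}{n\ln n}}\Big)^{\frac\rho{r+\rho+1}}.\tag{12}$$

**Theorem 3.** *Let $(c,r)$ be an interior point of $\Theta$. Let $\mathcal U_n$ be the union of the classes $\mathcal S_n(c',r')$ over $|c'-c|+|r'-r|\le(\ln n)^{-2}$, and let $\eta>0$.*

1°. *On the line and on the circle,*

$$\inf_{f\in\mathcal U_n}P_f\big(|\hat r_n-r(f)|\le(1+\eta)\delta_n\big)\to1.$$

2°. *Let $\rho<1$. Put $\kappa'=1$ on the circle and $\kappa'=2^{-\rho/(r+\rho+1)}$ on the line. Then any estimators $\tilde r_n$ satisfy*

$$\limsup_n\inf_{f\in\mathcal U_n}P_f\big(|\tilde r_n-r(f)|\le(\kappa'-\eta)\delta_n\big)\le1/2.$$

**Example 1.** The Laplace, triangular and gamma (shape $k>1$) densities considered in [4] satisfy $F(S)=cS^{-r}+O(S^{-r-1})$, with $r=1$, $1$ and $k-1$ respectively. For any $M>0$ and $\rho<1$, they belong to $\mathcal S_n(c,r)$ for large $n$. With $r=1$, $\rho=1/2$ and $(c,r)$ interior to $\Theta$, Theorem 3 gives $\hat r_n-r=O_P((n\ln n)^{-1/10})$.

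## 5. A Consequence for Gaussian Means

**Theorem 4.** *Let $Y_k\sim N(\theta_k,1)$, $k=1,\dots,n$, be independent. Then*

$$\inf_{\hat T}\sup_{\theta\in\mathbb R^n}E\Big(\hat T-\frac1n\sum_{k=1}^n|\theta_k|\Big)^2\sim\frac{\beta^2}{\ln n}.$$

## 6. Technical Proofs

### 6.1. Proof of Lemma 1

We begin with two facts.

First, (3) has the same value if $\mathbb R$ and $\mathcal E_1$ are replaced by $\mathbb R^2$ and $\mathcal E_2$. By the Paley–Wiener–Schwartz theorem, $\mathcal E_d$ consists of the real restrictions of entire functions bounded by a polynomial times $e^{|\operatorname{Im}z|}$. Restriction to an axis therefore maps $\mathcal E_2$ into $\mathcal E_1$. Conversely, $G$ in (3) may be taken even. Then $G(\sqrt{z_1^2+z_2^2})$ is entire, and it belongs to $\mathcal E_2$ because $|\operatorname{Im}\sqrt{z_1^2+z_2^2}|\le|\operatorname{Im}z|$.

Second, a sequence in $\mathcal E_d$ bounded by $C(1+|z|)^3$ has a subsequence converging pointwise to a member of $\mathcal E_d$. Indeed, each term equals its convolution with one fixed Schwartz function, so the sequence is locally equicontinuous. We refer to this fact as compactness.

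*Assertion 1°.* Convexity, monotonicity, $a(0)=0$ and $a(1)=2\beta$ follow from the definitions. By compactness, the infimum is attained and $a$ is lower semicontinuous. Being convex, it is continuous on $[0,1]$. If $a(t)=0$ with $t>0$, a differentiable function would lie between $t|x|$ and $|x|$, which is impossible.

*Assertion 2°.* Fix $t$ and $\eta>0$. Let $G_*\in\mathcal E_2$ be even and extremal for $t$. Put $G_1(z)=G_*(\sigma z)/\sigma$, where $\sigma<1$ satisfies $a(t)/\sigma\le a(t)+\eta$. Also put

$$G_0(z)=\frac1\sigma+\frac1{2\pi}\int_{|\omega|\le\sigma}\frac{1-\cos\langle\omega,z\rangle}{|\omega|^3}d\omega=|z|+\frac1{2\pi}\int_{|\omega|>\sigma}\frac{\cos\langle\omega,z\rangle}{|\omega|^3}d\omega.$$

The function $G_0-|z|$ is bounded and tends to zero at infinity, by the Riemann–Lebesgue lemma.

Take an even Schwartz function $\psi$ with compactly supported Fourier transform and $0\le\psi\le\psi(0)=1$. After a large dilation, its spectrum lies in the disc of radius $1-\sigma$, and $(1-\psi)\big|G_0-|z|\big|\le\eta$. Then

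$$G=\psi G_1+(1-\psi)tG_0-\eta$$

lies between $t|z|-a(t)-3\eta$ and $|z|$. Moreover $G=tG_0-\eta+\psi(G_1-tG_0)$, and the last term is even, integrable and has spectrum in the unit disc. Hence $G\in\mathcal G_n$ for large $n$. To get uniformity in $t$, apply this on a fine finite grid, round $t$ upwards, and use the uniform continuity of $a$.

*Assertion 3°.* Let $V$ be the space of continuous functions $g=o(|z|^3)$ at infinity, with norm $\sup|g|/(1+|z|)^3$. Choose $a_0\ge0$ with $a(t)-\eta/2<a_0<a(t)$. By compactness, the convex set

$$\mathcal C=\{g\in V:\ t|z|-a_0\le g\le|z|\}$$

is at positive distance from the subspace $\mathcal E_d\cap V$. The Hahn–Banach and Riesz theorems give a signed measure $\mu$ with finite third absolute moment that annihilates this subspace and satisfies

$$0<\inf_{g\in\mathcal C}\int g\,d\mu=\int(t|z|-a_0)\,d\mu^+-\int|z|\,d\mu^-.$$

Since $\mu$ annihilates constants, we may normalize $\mu^\pm$ to be probability measures. Symmetrize them, and mix each with the same small amount of the density $\nu(z)\propto(1+|z|^2)^{-3}$. Call the results $\pi_1$ (from $\mu^+$) and $\pi_0$. The first inequality in (5) holds if the amount is small enough. The second follows by integrating an extremal function for $t'$, since $\pi_1-\pi_0$ still annihilates $\mathcal E_d\cap V$.

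The Fourier transform of $\pi_1-\pi_0$ vanishes on the unit ball and has three bounded derivatives. By Plancherel's theorem, the density $D$ of $(\pi_1-\pi_0)*N_v$ satisfies

$$\int(1+|z|^2)^3D^2dz\le C\int_{|\omega|\ge1}(1+v|\omega|)^6e^{-v|\omega|^2}d\omega\le Cv^6e^{-v}.$$

Because of the component $\nu$, the density of $\pi_0*N_v$ is at least $C^{-1}v^{-3}(1+|z|^2)^{-3}$. Bounding $H^2$ by the $\chi^2$ divergence gives (6). ∎

### 6.2. Proof of Lemma 2

Omit the index $j$. Then $B\subset[T,2T)$, $T<\sqrt n$, $v\le\lambda$ and $e^v=Te^{-\ell}$. For $|\omega|\le1$ put $V_s=\exp(i\tau\langle\omega,\phi_n(s)-\phi(s)\rangle)$ and

$$Z(\omega)=\int_Bs^\alpha e^{i\tau\langle\omega,\phi(s)\rangle}\big(e^{v|\omega|^2/2}V_s-1\big)ds,\qquad R=\frac\lambda\tau\int_{|\omega|\le1}\frac{|\operatorname{Re}Z(\omega)|}{|\omega|^3}d\omega.$$

For every $G\in\mathcal G_n$,

$$\frac1\tau\Big|\int_Bs^\alpha\big[G^v(\tau\phi_n(s))-G(\tau\phi(s))\big]ds\Big|\le R.$$

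So (8) follows from $G\le|z|$ and Lemma 1, 2°. It remains to bound $R$.

Let $U_s=\tau\langle\omega,e^{isX_1}-\phi(s)\rangle/n$. Then $EU_s=0$ and $n|U_s|^3\le C\lambda^{3/2}|\omega|^3/\sqrt n$. The product formula for cosines gives

$$\big|nEU_s^2-v|\omega|^2\big|\le v|\omega|^2\big(|\phi(2s)|+2|\phi(s)|\big),$$

$$|nEU_sU_{s'}|\le v|\omega|^2\big(|\phi(s-s')|+|\phi(s+s')|+2|\phi(s)|\big).$$

By independence, $EV_s=(Ee^{iU_s})^n$ and $EV_s\overline{V_{s'}}=(Ee^{i(U_s-U_{s'})})^n$. Expand the exponentials to second order, and use $|x^n-y^n|\le n|x-y|$ for $|x|,|y|\le1$. This gives

$$|EV_s-e^{-v|\omega|^2/2}|\le C\lambda^2|\omega|^2\big(|\phi(2s)|+|\phi(s)|+n^{-1/2}\big),$$

$$|\operatorname{Cov}(V_s,V_{s'})|\le C\lambda^2|\omega|^2\big(|\phi(s-s')|+|\phi(s+s')|+|\phi(s)|+n^{-1/2}\big).$$

Integrating, and using $\Phi_0\le3\lambda$ and $T<\sqrt n$, we get

$$|EZ|\le C\lambda^3|\omega|^2T^\alpha e^{v/2},\qquad\operatorname{Var}Z\le C\lambda^3|\omega|^2T^{2\alpha+1}e^v.$$

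Hence $(E|Z|^2)^{1/2}\le C\lambda^3|\omega|T^{\alpha+1}e^{-\ell/2}$.

Apply Minkowski's inequality to $R$. On $n^{-2}\le|\omega|\le1$, use the last bound and $\int|\omega|^{-2}d\omega=4\pi\lambda$. On $|\omega|<n^{-2}$, use the deterministic bound $|\operatorname{Re}Z|\le CT^{\alpha+1}\tau^2|\omega|^2$. The result is

$$(ER^2)^{1/2}\le C\lambda^5e^{-\ell/2}T^{\alpha+1}/\tau,$$

as claimed. The last assertion follows from Chebyshev's inequality, since $J\lambda^{10}e^{-\ell/2}\to0$. ∎

### 6.3. Proof of Theorem 1 and of the Upper Bound in Theorem 2

Let $R_*=\int_{|s|<T_0}|s|^\alpha|\phi_n-\phi|\,ds$. Then $(ER_*^2)^{1/2}\le2p_*/T_0$. If $R_*\le p_*$ and all $R_j\le p_j$, then (8) gives $\hat\Phi_\alpha\le\Phi_\alpha$. This proves 1°, the case $\Phi_0=\infty$ being trivial.

Define $\tau$ and $W=n^{1/(2r+2)+o(1)}$ by

$$\tau=\sqrt{\frac{n\lambda}{r+1}},\qquad\frac{L\tau}{W^{r+1}}=\frac{(\alpha+1)I}\gamma.\tag{13}$$

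Then

$$\Delta_n=LW^{-\gamma}+\frac{IW^{\alpha+1}}\tau=\frac{(r+1)I}\gamma\cdot\frac{W^{\alpha+1}}\tau.\tag{14}$$

Let $\tilde\Phi\le\hat\Phi_\alpha$ be (9) with the sum restricted to $T_j\le W$, and put $\bar R=R_*+2\sum_{T_j\le W}R_j$. By (8), $\tilde\Phi\le\Phi_\alpha+\bar R$.

For the other direction use (8) with $t_j=1-(T_j/W)^\gamma$. We have $(1-t_j)s^\alpha\le s^rW^{-\gamma}$ on $B_j$, and $s^\alpha\le s^rW^{-\gamma}$ at all omitted frequencies. Therefore

$$\Phi_\alpha-\tilde\Phi\le LW^{-\gamma}+2\sum_{T_j\le W}\frac{a(t_j)+\varepsilon_n}{\tau_j}\int_{B_j}s^\alpha ds+2\sum_{T_j\le W}p_j+p_*+\bar R.$$

The last three terms are $o(\Delta_n)$ in $L_2$, uniformly over $\mathcal F(r,L)$. In the first sum, bands with $T_j\le W/\lambda$ contribute $O((W/\lambda)^{\alpha+1}/\sqrt n)=o(\Delta_n)$. On the other bands $\tau_j/\tau\to1$ uniformly, so they form a Riemann sum equal to $(I+o(1))W^{\alpha+1}/\tau$. By (14),

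$$-\bar R\le\Phi_\alpha-\tilde\Phi\le(1+o(1))\Delta_n+\bar R.$$

Together with 1°, this proves Theorem 1, 2°. It also shows that $\tilde\Phi+\Delta_n/2$ has root mean square error at most $(1+o(1))\Delta_n/2$. ∎

### 6.4. Tools for the Lower Bounds

*Two priors.* Suppose that two priors on a class induce laws of the data whose total variation distance tends to zero. Suppose also that the target is at most $y$ under the first prior and at least $y+D$ under the second.

An interval shorter than $D$ cannot meet both ranges, so its worst-case coverage is at most $1/2+o(1)$. Also $(x-y)_+^2+(y+D-x)_+^2\ge D^2/2$ for all $x$, so the minimax mean square error is at least $(1/4-o(1))D^2$. We may freely condition either prior on an event of probability tending to one.

*Reduction to Gaussian noise.* We use Nussbaum's theorem [21]. Consider the densities $f$ on $[0,1]$ that lie in a fixed Hölder ball of exponent $b\in(1/2,1]$ and are bounded below by a fixed positive number. Over this set, the Le Cam distance between an $n$-sample from $f$ and the observation $dY=\sqrt f\,dx+(2\sqrt n)^{-1}d\mathsf B$ tends to zero. Here $\mathsf B$ is Brownian motion.

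**Lemma 3.** *Fix $\epsilon\in(0,1/2)$ and let $1\le W\le n^{1/2-\epsilon}$. Under each of two priors $i=0,1$, let $\theta_1,\theta_2,\dots$ be independent symmetric complex variables with laws $\Pi_{i,k}$. Assume*

$$E_i|\theta_k|^2\le\frac C{n\lambda}\min\{1,(W/k)^{2+\epsilon}\},\qquad\sum_kH^2\big(\Pi_{0,k}*N_{1/(2n)},\Pi_{1,k}*N_{1/(2n)}\big)\to0.$$

*Put $g(x)=2\operatorname{Re}\sum_k\theta_ke^{-ikx}$. After conditioning on events of probability tending to one, $\|g\|_\infty\le1/2$, and the two mixtures of $n$-samples from $(1+g)/(2\pi)$ have total variation distance tending to zero.*

**Proof.** Let $g_j$ collect the frequencies $2^j\le k<2^{j+1}$. The Salem–Zygmund inequality [22] gives

$$E\|g_j\|_\infty\le C\Big((j+1)\sum_{2^j\le k<2^{j+1}}E|\theta_k|^2\Big)^{1/2}.$$

Hence, for $b=0$ and for $b=1/2+\epsilon/4$,

$$E\sum_j2^{jb}\|g_j\|_\infty\le CW^{b+1/2}/\sqrt n.$$

Recall Bernstein's inequality $\|g_j'\|_\infty\le2^{j+1}\|g_j\|_\infty$. With probability tending to one, $g$ therefore lies in a fixed Hölder ball of exponent $1/2+\epsilon/4$, and $\|g\|_\infty\le n^{-1/4-\epsilon/4}$.

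On this event Nussbaum's theorem applies, after rescaling the circle to $[0,1]$. Replacing the drift $\sqrt{1+g}$ by $1+g/2$ changes the law by at most $C\sqrt n\|g\|_\infty^2\to0$ in total variation. In the resulting model the Fourier coefficients are sufficient, and they equal $\theta_k$ plus independent $N_{1/(2n)}$ noise. Remove the conditioning there and use the subadditivity of $H^2$ over products. ∎

*From the circle to the line.* For $b>0$, let $f_0$ be the density with characteristic function $\phi_0(s)=(1-2|s|/b)_+$, and put $f(x)=f_0(x)(1+g(bx))$. With $\theta_0=1$ and $\theta_{-k}=\overline{\theta_k}$, this is a density with

$$|\phi(s)|=\sum_{k\in\mathbb Z}|\theta_k|\,\phi_0(s-bk),\qquad\int\phi_0=b/2.\tag{15}$$

The variable $bX\bmod2\pi$ is sufficient for $g$ and has density $(1+g)/(2\pi)$. So this map preserves distances between mixtures.

### 6.5. Proof of the Lower Bounds in Theorem 2

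Keep the notation (13). For $0<u<1$, let $t=1-u^\gamma$ and put

$$\bar m_1(u)=a'(t),\qquad\bar m_0(u)=ta'(t)-a(t),$$

using right derivatives. These functions are monotone, and $0\le\bar m_0\le\bar m_1$. Integration by parts in $I$, together with (13) and (14), gives

$$2\int_0^1u^r\bar m_1du=\frac{L\tau}{W^{r+1}},\qquad2\int_0^1u^\alpha(\bar m_1-\bar m_0)du=\frac{\Delta_n\tau}{W^{\alpha+1}}.$$

The right-hand sides do not depend on $n$.

By (5), $a(t')\ge a(t)-\eta+(t'-t)m_1$ for all $t'$. At a point of differentiability of $a$, it follows that $m_1\to a'(t)$ and $m_0\to ta'(t)-a(t)$ as $\eta\to0$.

Now fix a small $\eta>0$, and take Riemann sums with tags at such points. We obtain pairs $(\pi_0^u,\pi_1^u)$ from Lemma 1, constant on each of finitely many subintervals of a compact subset of $(0,1)$, and equal to $(\delta_0,\delta_0)$ for all other $u>0$. Their mean moduli satisfy

$$2\int u^rm_i\,du\le(1+\eta)\frac{L\tau}{W^{r+1}},\qquad2\int u^\alpha(m_1-m_0)\,du\ge(1-\eta)\frac{\Delta_n\tau}{W^{\alpha+1}}.$$

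*The circle.* Under prior $i$ take

$$\theta_k=\frac{\xi_k}{(1+2\eta)\tau},\qquad\xi_k\sim\pi_i^{k/W}\text{ independent}.$$

By Chebyshev's inequality, $\Phi_r\le L$ with probability tending to one. Likewise $\Phi_\alpha$ is within $o_P(\Delta_n)$ of its prior mean, and the two means differ by at least $(1-3\eta-o(1))\Delta_n$.

On the scale of $\xi_k$, the noise $N_{1/(2n)}$ has variance $v=(1+2\eta)^2\tau^2/(2n)\ge(1+\eta)\ln W$. By (6), the Hellinger sum in Lemma 3 is $O(\lambda^9W^{-\eta})$. Lemma 3 and the two-prior argument now apply. Let $\eta\to0$.

*The line.* Use (15), with $\xi_k\sim\pi_i^{bk/W'}$ and $W'=2^{1/(r+1)}W$. The non-zero $k$ contribute asymptotically the same amount to $\Phi_r$ as before. This amount is strictly below $L$, so the term $k=0$ can be accommodated by taking $b$ small. The gap in $\Phi_\alpha$ is multiplied by $\frac12(W'/W)^{\alpha+1}=2^{-\gamma/(r+1)}$. The rest is unchanged. ∎

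### 6.6. Proof of Theorem 3, 1°

In this and the next subsection, define $\tau$, $T$ and $\zeta$ by

$$\tau=\sqrt{\frac{n\lambda}{r+\rho+1}},\qquad MT^{-r-\rho}=\frac{2\beta T}\tau,\qquad\zeta=\frac McT^{-\rho}.\tag{16}$$

Then $\delta_n=K\zeta$ and $\tau^2\sim2n\ln T$.

On $\mathcal U_n$ we have $\Phi_0\le3\lambda$. By Lemma 2 with $t=1$, the true pair is compatible with probability tending to one, uniformly over $\mathcal U_n$; take $y_j=F(T_j)$. It suffices to show that on this event any two compatible exponents differ by at most $2(K+o(1))\zeta$. The argument is deterministic.

Let $(c',r')$ and $(c'',r'')$ be compatible. Put $A'=c'T^{r-r'}/c$, define $A''$ likewise, and set $\Psi(u)=A'u^{-r'}-A''u^{-r''}$. Let $Tu<Tu'$ be grid points $T_j$, with $u,u'$ in a fixed compact subset of $(0,\infty)$. Twice the total length of the intervals $C_j$ between them is

$$(4\beta|u-u'|+o(1))\,T/\tau=cT^{-r}\zeta\,(2|u-u'|+o(1)).$$

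The definition of compatibility therefore gives

$$\frac{|\Psi(u)-\Psi(u')|}\zeta\le\sum_{x\in(r',r'')}T^{r-x}\big(u^{-x-\rho}+u'^{-x-\rho}\big)+2|u-u'|+o(1),\tag{17}$$

where the sum has the two terms $x=r'$ and $x=r''$.

First let $(c'',r'')$ be the true pair, so that $A''\to1$ and $T^{r-r''}\to1$. Note that $T^{r-r'}\le CA'$. Choose grid values $u_1,u_2,u_3$ tending to $1,2,4$. Then (17) yields

$$A'(u_i^{-r'}-u_{i+1}^{-r'})=A''(u_i^{-r''}-u_{i+1}^{-r''})(1+O(\zeta)),\qquad i=1,2.$$

The ratio $(u_1^{-x}-u_2^{-x})/(u_2^{-x}-u_3^{-x})$ converges to $2^x$ together with its derivative, uniformly on compact subsets of $(0,\infty)$. Hence $r'-r''=O(\zeta)$, and then $A'-A''=O(\zeta)$. In particular, $T^{r-r'}\to1$ for every compatible pair.

Now take any two compatible pairs. The numbers $x=(A'-A'')/(2\zeta)$ and $y=(r'-r'')/(2\zeta)$ are bounded, and

$$\Psi(u)=2\zeta\,[u^{-r}(x-y\ln u)+o(1)].$$

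The values $T_j/T$ become dense in $(0,\infty)$. By (17), every limit point of $(x,y)$ satisfies (11). Thus $|y|\le K+o(1)$. ∎

### 6.7. Proof of Theorem 3, 2°

We work first on the circle. Fix a small $\eta>0$.

*Step 1: two tail functions.* Let $h(u)=u^{-r}(x-K\ln u)$ satisfy (11). The function

$$D(u)=\inf_{u'>0}\{h(u')+u'^{-r-\rho}+|u-u'|\}$$

is 1-Lipschitz, and (11) gives $|D-h|\le u^{-r-\rho}$. For large $u$ it equals $h+u^{-r-\rho}$, because that function is bounded below and tends to zero together with its derivative. Tapering the term $u^{-r-\rho}$ far out, we keep both properties and obtain $D=h$ on some $[u_1,\infty)$.

Put $\zeta'=(1-\eta)\zeta$ and, writing $S=Tu$,

$$P_0(S)=cS^{-r},\qquad P_1(S)=P_0(S)e^{2\zeta'(x-K\ln u)},\qquad\Gamma(S)=cT^{-r}\zeta'(D-h)(u).$$

Thus $P_i(S)=c_iS^{-r_i}$ with $r_1-r_0=2(1-\eta)\delta_n$. Both pairs $(c_i,r_i)$ lie in the neighbourhood defining $\mathcal U_n$.

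For $u\ge u_0$ let $F_0=P_0-\Gamma$ and $F_1=P_1+\Gamma$. For $u<u_0$ continue both functions with derivative $P_0'$. On $1\le S<u_0T$ we have $|F_i-P_i|\le CT^{-r}\zeta u^{-r}(1+|\ln u|)$, with $C$ independent of $u_0\le1$. Fixing $u_0$ small, we obtain

$$|F_i(S)-c_iS^{-r_i}|\le(1-\eta+o(1))MS^{-r_i-\rho}\qquad(S\ge1).\tag{18}$$

Here we used that the left side vanishes for $S\ge u_1T$, and that $S^{-r_i}\sim S^{-r}$ uniformly below this point.

Fix a large integer $q$. For multiples $k\ge\lambda/2$ of $q$ put

$$b_i(k)=\tfrac12\big(F_i(k)-F_i(k+q)\big),\qquad d(k)=b_1(k)-b_0(k).$$

On $[u_0,u_1]$ we have $(F_1-F_0)'=2cT^{-r-1}\zeta'(D'(u)+o(1))$ almost everywhere. Beyond $u_1$, differentiate $P_1-P_0$ directly. By (16), if $u_1$ is fixed large enough, then:

(a) $|d(k)|\le(1-\eta+o(1))\,2\beta q/\tau$ for all $k$, and $d(k)=0$ for $k\le u_0T-q$;

(b) $-C\tau^{-1}(T/k)^{r+1}\ln(k/T)\le d(k)\le0$ for $k\ge u_1T$;

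(c) $b_i(k)\ge k^{-r-1}/C$ and $|d(k)|\le C\lambda T^{-\rho}k^{-r-1}$ for $k\le T^{3/2}$.

*Step 2: the priors.* Take $\pi_0,\pi_1$ from Lemma 1 with $t=1$ and $m_1-m_0\ge2\beta(1-\eta/4)$. For each multiple $k$ as above, define independent coefficients $\theta_{k+1},\dots,\theta_{k+q-1}$ under prior $i$ as follows.

* If $k\le T^{3/2}$, each is distributed as $|d(k)|\,\xi/((q-1)(m_1-m_0))$. Here $\xi\sim\pi_i$ when $d(k)\ge0$, and $\xi\sim\pi_{1-i}$ otherwise.
* If $k>T^{3/2}$, each is $\pm d(k)/(q-1)$ with a random sign under prior 0, and is zero under prior 1.

In both cases, the expected sum of their moduli under prior 1 minus that under prior 0 equals $d(k)$. The non-random coefficient

$$\theta_k=b_i(k)-\sum_{0<l<q}E_i|\theta_{k+l}|$$

is therefore the same for both priors. It is non-negative: this follows from (c) for $k\le T^{3/2}$, and it equals $b_1(k)$ for larger $k$. All coefficients at lower positive frequencies are zero.

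*Step 3: membership in the class.* At the multiples $S\ge\lambda/2$ of $q$, the tail $F(S)=2\sum_{k\ge S}|\theta_k|$ has mean $F_i(S)$. Only frequencies between $u_0T/2$ and $2T^{3/2}$ have random moduli. For dyadic $S$ in this range, (c) and Doob's inequality bound the $L_2$ norm of $\sup_{S'\ge S}|F(S')-E_iF(S')|$ by

$$C\lambda T^{-\rho}S^{-r-1/2}\le C\lambda T^{-1/4}S^{-r-\rho}.$$

There are $O(\lambda)$ such $S$. So the fluctuation of $F(S)$ is $o_P(S^{-r_i-\rho})$, uniformly in $S$.

Between multiples of $q$, monotonicity of $F$ adds an error $O(S^{-r_i-1})$. This is $o(S^{-r_i-\rho})$ because $\rho<1$. By (18), condition (2) holds for $(c_i,r_i)$ with probability tending to one, even with $(1-\eta/2)M$ in place of $M$.

*Step 4: the mixtures are close.* Write the density as $(1+g_0+g)/(2\pi)$, where $g_0$ contains the non-random coefficients. Then $\sigma=\|g_0\|_\infty=O(\lambda^{-r})\to0$, and

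$$1+g_0+g=\sigma(1+g_0/\sigma)+(1-\sigma)\big(1+g/(1-\sigma)\big).$$

The first component is a known density. The sample can thus be simulated from a sample of the second component, and it suffices to apply Lemma 3 to $g/(1-\sigma)$. Its moment condition holds with $W=T$, by (a) and (b).

For $k\le T^{3/2}$ and $q$ large, (a) shows that the multiplier of $\xi$ is at most $(1-\eta/2)/\tau$. So the noise variance on the scale of $\xi$ is at least $(1+\eta/2)\ln T$. By (b), it is at least $2\ln T$ once $k\ge CT$. By (6), these frequencies contribute $T^{-\eta/2+o(1)}+T^{-1/2+o(1)}$ to the Hellinger sum.

For a random sign with amplitude $\theta$, the $\chi^2$ divergence from pure noise is $\cosh(2n\theta^2)-1$. By (b), the remaining frequencies contribute at most $C\sum_{k>T^{3/2}}(T/k)^4\to0$.

Lemma 3 and the two-prior argument apply, with gap $2(1-\eta)\delta_n$. This proves the assertion on the circle.

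*The line.* Carry out the construction with $(2c,2M)$ in place of $(c,M)$, and apply (15) with $b=1$. The resulting tail at an integer $S$ lies between one half of the circular tails at $S+1$ and at $S$. By the slack in Step 3, (2) holds with constant $M$. Doubling $c$ and $M$ multiplies (12) by $2^{-\rho/(r+\rho+1)}$. ∎

### 6.8. Proof of Theorem 4

For the lower bound, use Lemma 1, 3° with $d=1$ and $t=1$. Let $v=(1+\eta)\ln n$ and $\theta_k=\xi_k/\sqrt v$, with $\xi_k\sim\pi_i$ independent. Then $\sqrt vY_k$ has law $\pi_i*N_v$, and $nH^2\to0$ by (6). The target equals $(m_i+o_P(1))/\sqrt v$, where $m_1-m_0\ge2\beta-\eta$. Apply the two-prior argument and let $\eta\to0$.

For the upper bound, take $G\in\mathcal E_1$ with $\big|G-|x|\big|\le\beta$. We have $G=G*\psi$ for a Schwartz function $\psi$. Hence $G'=(G-|x|)*\psi'+\operatorname{sign}*\psi$ is bounded.

Let $v=(1-\eta)\ln n$. Let $\chi$ be smooth, even, equal to one near $[-1,1]$, and supported in $\{\omega^2\le1+\eta\}$. Let $D$ have Fourier transform $\hat D=\chi(\omega)e^{v\omega^2/2}$. Then $G*D*N_v=G$, and

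$$\|D\|_1\le C(\|\hat D\|_2+\|\hat D'\|_2)\le Cve^{(1+\eta)v/2}.$$

The estimator $\hat T=(n\sqrt v)^{-1}\sum_k(G*D)(\sqrt vY_k)$ has bias at most $\beta/\sqrt v$. By the Gaussian Poincaré inequality, its variance is at most $\|G'\|_\infty^2\|D\|_1^2/n\le Cv^2n^{-\eta^2}$. Let $\eta\to0$. ∎

## 7. Conclusions

We have found the minimax rate for the Fourier smoothness functional over the balls $\mathcal F(r,L)$, and the locally minimax rate for the degree of smoothness under condition (2) with $\rho<1$. In both problems the effective sample size is of order $n\ln n$. On the circle the constants are exact, and they come from the best band-limited approximation of the modulus.

The exact constants on the line remain open. Our bounds there differ only because the triangular bumps in (15) fill half of the available area. Also open are the lower bound for $\rho\ge1$ and adaptation to $(M,\rho)$. Finally, the results are asymptotic and (7) is an infinite-dimensional linear program, so finite-sample implementation needs separate study.
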